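\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\II}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\bV}{\mathbf V}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\eqd}{\overset{d}{=}}

\title{\bf A One-Swap Proof of FDR Control for\\
Structure-Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{SSZ26}, which
states that the structure-adaptive conformal q-value (SCQ) procedure controls
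the false discovery rate (FDR) in finite samples. Swapping a rejected test score
with its mirror score moves the ``$+1$'' in the procedure's error estimate from
the numerator to the denominator. As a result, the FDR is exactly the mean of a
random variable that, by its definition, never exceeds the nominal level. The
proof uses no martingale, e-value, independence of signs, or comparison of
leave-one-out thresholds. It needs only pairwise exchangeability, allows ties,
and also yields the validity of the P-TAMS model selection algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

In out-of-distribution (OOD) testing, labeled inliers are used to decide which
of many unlabeled observations are outliers. Conformal p-values
\citep{Bates23} make it possible to do so with an arbitrary classifier while
controlling the false discovery rate (FDR; \citealp{BH95}). To use side
information such as time or location, \citet{SSZ26} introduced the
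structure-adaptive conformal q-value (SCQ). Each test point is paired with a
labeled inlier, called its mirror. The two conformal p-values in a pair receive
a common learned weight, and a threshold of the type proposed by \citet{BC15}
is applied to the weighted pairs.

The main theorem of \citet{SSZ26}, their Theorem~1, asserts that SCQ controls
the FDR at every sample size. The difficulty is that the threshold depends on
the data. A null test score and its mirror are equally likely to be counted at
a fixed threshold, but exchanging them can move the threshold that SCQ selects.
Earlier proofs handle this by optional stopping, or by introducing one
leave-one-out threshold for each hypothesis and comparing these thresholds. We
show that a single explicit threshold is enough.

\subsection{A preview of the argument and contributions}\label{subsec:preview}

Call a pair a \emph{test win} if its test score is strictly smaller than its
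mirror score, and a \emph{mirror win} if the reverse holds. Let $R(t)$ and
$\tilde R(t)$ count the test wins and mirror wins whose winning score is at most
$t$. SCQ rejects the test wins up to the last score at which the first of the
ratios
\[
H(t)=\frac{1+\tilde R(t)}{R(t)\vee1},
\qquad
\tilde H(t)=\frac{\tilde R(t)}{1+R(t)}
\]
is at most $\alpha$. Now swap the two scores of one test win. From its winning
score onward, $R$ falls by one and $\tilde R$ rises by one, so \emph{$H$ before
the swap equals $\tilde H$ after the swap}. A rejection therefore becomes one of
the mirror wins counted by $\tilde H$ at the last score where
$\tilde H\le\alpha$, and it keeps its weight. Swapping a null pair does not
change the law of the scores. Summing over the nulls gives $\FDR\le\alpha$.

This observation has three consequences.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \emph{A direct proof of validity:} Theorem~\ref{thm:scq} contains
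Theorem~1 of \citet{SSZ26}, including the relaxed form in their Remark~3. No
outside result is used.
\item \emph{An exact formula:} each step before the final bound is an equality,
so the proof also identifies the gap between the FDR and $\alpha$.
\item \emph{Validity after model selection:} Theorem~\ref{thm:ptams} recovers
their Theorem~2, on the P-TAMS algorithm, by reversing one coin along with the
swap.
\end{itemize}
The asymptotic FDR and power results in Section~4 of that paper are separate
statements, which we do not treat.

\subsection{Related work}\label{subsec:related}

The bound $\FDR\le\alpha$ for this type of threshold is due to \citet{BC15}; our
contribution concerns its proof. Write $\tau$ for the selected threshold, and
$R_0,\tilde R_0$ for the two counts restricted to nulls. Both established
approaches first reduce the problem to the inequality
\begin{equation}\label{eq:classical}
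\EE\left[\frac{R_0(\tau)}{1+\tilde R_0(\tau)}\right]\le1 .
\end{equation}

\textbf{Martingale Proofs.} \citet{BC15} show that the null signs are
conditionally independent fair coins, construct a reverse-time supermartingale,
and obtain \eqref{eq:classical} from optional stopping and a binomial
calculation; see \citet{Hemerik26} for a recent exposition. \citet{ZS25} carry
this theory over to pairwise exchangeable conformity scores. \citet{SSZ26}
quote \eqref{eq:classical} from that work as their Lemma~2. They then express
SCQ as an e-BH procedure, as \citet{RB24} did for knockoffs, and apply the
theorem of \citet{WR22}.

\textbf{Leave-One-Out Proofs.} The closest earlier argument, and the simplest
one we know, is the proof of Theorem~2 in \citet{BCS20}. After the reduction to
\eqref{eq:classical}, it defines for each $j$ the threshold $T_j$ obtained by
forcing the $j$th sign to be positive, and reverses that sign conditionally on
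its magnitude and on the other statistics. The terms of the resulting sum have
different thresholds. A separate result, their Lemma~6, shows that the relevant
$T_j$ coincide, which allows the sum to be bounded.

The idea of treating one null sign at a time is theirs, and it has antecedents
for the Benjamini--Hochberg (BH) procedure \citep{FZ06}. What we add is the
ratio $\tilde H$, whose threshold is the common value of those $T_j$. Defining
it at the outset removes the family $(T_j)$, the comparison lemma, the
conditioning, and the reduction to \eqref{eq:classical}. We are not aware of an
earlier statement of the resulting identity \eqref{eq:exact}. Among recent
single-sign arguments, \citet{Zhang26} invokes the proof of \citet{BCS20} for
dependent signs, \citet{PM26} work through \eqref{eq:classical}, and
\citet{Soloff26} combines a sign change with a telescoping bound to control the
boundary FDR of a different, randomized filter.

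\textbf{Swap-Invariant Scores.} That a swap-invariant fit passes pairwise
exchangeability from the data to the scores is a standard principle
\citep{BC15,CFJL18,ZS25}, and is Proposition~1 of \citet{SSZ26}. We include the
short verification to keep the paper self-contained. Our treatment of P-TAMS
follows their plan of showing that a swap does not affect the selected model.
The device of changing the auxiliary randomness together with the swap also
appears, for randomly ordered knockoff columns, in \citet{Luo26}.

\section{Exact FDR of the SCQ Procedure}\label{sec:scq}

Sections~\ref{subsec:setup} and \ref{subsec:procedure} recall the setting and
the method of \citet{SSZ26}. Section~\ref{subsec:identity} states the swap
identity and the main theorem. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Problem formulation}\label{subsec:setup}

We index the test units by $[m]=\{1,\dots,m\}$. Unit $j$ has a feature $X_j$ and
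a covariate $S_j$. The set $\cH_0\subset[m]$ of inliers and its complement
$\cH_1$ are fixed; if the labels are random, all statements are conditional on
them. The FDR of a rejection set $\cR\subset[m]$ is
\[
\FDR=\EE\left[\frac{|\cR\cap\cH_0|}{|\cR|\vee1}\right],
\]
and the nominal level is $\alpha\in(0,1)$.

The labeled inliers are divided into a training sample
$\mathbf X_0^{\rm tr}$, a calibration sample
$\mathbf X_0^{\rm cal}=(X_1^{\rm cal},\dots,X_N^{\rm cal})$, and mirror points
$\tilde X_1,\dots,\tilde X_m$. Labeled outliers $\mathbf X_1$ may also be
available. Collect all of the data in
\[
\bZ=\bigl((X_i,\tilde X_i)_{i\in[m]},\ \mathbf X_0^{\rm tr},\
\mathbf X_0^{\rm cal},\ \mathbf X_1,\ \mathbf S\bigr),
\qquad \mathbf S=(S_i)_{i\in[m]}.
\]
Any independent seed used in training may be appended to $\bZ$. Let $\bZ^{(j)}$
be $\bZ$ with $X_j$ and $\tilde X_j$ exchanged. From the data one fits a score
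function $s(\cdot)=s(\cdot\,;\bZ)$ and a positive weight function
$w(\cdot)=w(\cdot\,;\bZ)$, both measurable.

\begin{assumption}\label{ass:data}
$\bZ^{(j)}\eqd\bZ$ for every $j\in\cH_0$.
\end{assumption}

\begin{assumption}\label{ass:fit}
$s(\cdot\,;\bZ^{(j)})=s(\cdot\,;\bZ)$ and $w(\cdot\,;\bZ^{(j)})=w(\cdot\,;\bZ)$
for every $j\in[m]$.
\end{assumption}

\begin{remark}\label{rmk:strength}
These assumptions follow from those in Theorem~1 of \citet{SSZ26}. There, the
labeled inliers and the null test points are jointly exchangeable given the
non-null test points, $\mathbf X_1$ and $\mathbf S$. For $j\in\cH_0$, the
transposition of $X_j$ and $\tilde X_j$ is one of the permitted permutations,
which gives Assumption~\ref{ass:data}. Also, $s$ is invariant under all
permutations of the test, mirror and calibration points, and $w$ is invariant
under swapping any set $\mathcal J$ of pairs, which gives
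Assumption~\ref{ass:fit}. Their Remark~3 asks only that $s$ and $w$ be invariant
under such swaps, and that the conditional law of the pairs given the remaining
data be invariant when $\mathcal J\subset\cH_0$. Taking $\mathcal J=\{j\}$ again
gives both assumptions.
\end{remark}

\subsection{The SCQ procedure}\label{subsec:procedure}

\noindent\textbf{Step 1: Conformal p-values.} Set $p_j=p(X_j)$ and
$\tilde p_j=p(\tilde X_j)$, where
\[
p(x)=\frac{1+\sum_{i=1}^N\II\{s(X_i^{\rm cal})\le s(x)\}}{1+N}.
\]

\noindent\textbf{Step 2: Weighted scores.} Set $V_j=p_j/w(S_j)$ and
$\tilde V_j=\tilde p_j/w(S_j)$. Write $\bV=(V_i,\tilde V_i)_{i\in[m]}$, and let
$\bV^{(j)}$ be this array with $V_j$ and $\tilde V_j$ exchanged.

\medskip
\noindent\textbf{Step 3: Conformal q-values.} Let
$\cT=\{V_i,\tilde V_i:i\in[m]\}$, and define
\begin{gather*}
I_j(t)=\II(V_j\le t,\ V_j<\tilde V_j),\qquad
\tilde I_j(t)=\II(\tilde V_j\le t,\ \tilde V_j<V_j),\\
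R(t)=\sum_{j=1}^m I_j(t),\qquad
\tilde R(t)=\sum_{j=1}^m\tilde I_j(t),\qquad
H(t)=\frac{1+\tilde R(t)}{R(t)\vee1}.
\end{gather*}
Put $q_j=\min\{H(t):t\in\cT,\ t\ge V_j\}$ if $V_j<\tilde V_j$, and $q_j=1$
otherwise. The procedure rejects $\cR_{scq}=\{j:q_j\le\alpha\}$.

\medskip
Since $\alpha<1$, unit $j$ is rejected exactly when $V_j<\tilde V_j$ and some
$t\in\cT$ with $t\ge V_j$ has $H(t)\le\alpha$. With the convention
$\max\emptyset=-\infty$, this says that
\begin{equation}\label{eq:tau}
\cR_{scq}=\{j:I_j(\tau)=1\},\qquad \tau=\max\{t\in\cT:H(t)\le\alpha\}.
\end{equation}
Steps 1 and 2 enter the analysis only through the following fact.

\begin{proposition}\label{prop:scores}
Under Assumption~\ref{ass:fit}, replacing $\bZ$ by $\bZ^{(j)}$ exchanges $p_j$
with $\tilde p_j$ and $V_j$ with $\tilde V_j$, and changes no other p-value or
score. If Assumption~\ref{ass:data} also holds, then
\begin{equation}\label{eq:pairwise}
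\bV^{(j)}\eqd\bV\qquad\text{for every } j\in\cH_0 .
\end{equation}
\end{proposition}

\subsection{The swap identity and finite-sample validity}\label{subsec:identity}

Define a second ratio and its threshold, which are used only in the analysis:
\begin{equation}\label{eq:dual}
\tilde H(t)=\frac{\tilde R(t)}{1+R(t)},\qquad
\tilde\tau=\max\{t\in\cT:\tilde H(t)\le\alpha\}.
\end{equation}
Because $\tilde H(-\infty)=0$, we always have $\tilde H(\tilde\tau)\le\alpha$.
Let
\[
\phi_j(\bV)=\frac{I_j(\tau)}{R(\tau)\vee1},\qquad
\tilde\phi_j(\bV)=\frac{\tilde I_j(\tilde\tau)}{1+R(\tilde\tau)} .
\]
Thus $\phi_j$ is the share of unit $j$ in the rejection set, and $\tilde\phi_j$
is its contribution to $\tilde H(\tilde\tau)$. The next proposition is
deterministic.

\begin{proposition}\label{prop:swap}
For every array $\bV$ of $m$ real pairs and every $j\in[m]$, we have
$\phi_j(\bV)=\tilde\phi_j(\bV^{(j)})$.
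\end{proposition}

Taking expectations and summing over the nulls gives the main theorem.

\begin{theorem}\label{thm:scq}
Under Assumptions~\ref{ass:data} and \ref{ass:fit}, the SCQ procedure satisfies
\begin{equation}\label{eq:exact}
\FDR=\EE\left[\frac{\sum_{j\in\cH_0}\tilde I_j(\tilde\tau)}
{1+R(\tilde\tau)}\right]\le\alpha .
\end{equation}
The same holds when Step~3 is applied to any random scores that satisfy
\eqref{eq:pairwise}.
\end{theorem}

\begin{remark}
The false discovery proportion can exceed $\alpha$, but the ratio in
\eqref{eq:exact}, which has the same mean, cannot. For example, take
$\alpha=1/2$ and $m=2$, with both pairs null and untied. The false discovery
proportion is $1$ when both pairs are test wins, which has probability $1/4$,
and is $0$ otherwise. The ratio in \eqref{eq:exact} is $1/2$ when exactly one
pair is a test win, which has probability $1/2$, and is $0$ otherwise.
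\end{remark}

\begin{remark}
Rearranging \eqref{eq:exact} gives
\[
\alpha-\FDR=\EE\bigl[\alpha-\tilde H(\tilde\tau)\bigr]
+\EE\left[\frac{\sum_{j\in\cH_1}\tilde I_j(\tilde\tau)}{1+R(\tilde\tau)}\right].
\]
Both terms are nonnegative. So SCQ can be conservative for exactly two reasons:
$\tilde H(\tilde\tau)$ may fall short of $\alpha$, and outliers may lose to
their mirrors.
\end{remark}

\section{Validity of Model Selection with P-TAMS}\label{sec:ptams}

Pseudo-score-guided transductive automated model selection (P-TAMS;
\citealp{SSZ26}) chooses among $K$ classifiers before running SCQ. Classifier
$k$ has score and weight functions $(s_k,w_k)$. These produce p-values
$(p_i^k,\tilde p_i^k)$ and scores $\bV^k=(V_i^k,\tilde V_i^k)_{i\in[m]}$ as in
Section~\ref{subsec:procedure}. Let $\mathbf b=(b_i)_{i\in[m]}$ be independent
$\mathrm{Bernoulli}(1/2)$ variables, independent of $\bZ$.

\medskip
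\noindent\textbf{Step 1: Screening.} For each $k$, let $\bar\cR_k$ be the set
rejected by the BH procedure, at a fixed level $\alpha_0$, from the values
$\min(p_i^k,\tilde p_i^k)$, $i\in[m]$.

\medskip
\noindent\textbf{Step 2: Pseudo scores.} Set
\[
(U_i^k,\tilde U_i^k)=
\begin{cases}
\bigl(\min(V_i^k,\tilde V_i^k),\ \max(V_i^k,\tilde V_i^k)\bigr),
  & i\in\bar\cR_k,\\
(V_i^k,\tilde V_i^k), & i\notin\bar\cR_k,\ b_i=0,\\
(\tilde V_i^k,V_i^k), & i\notin\bar\cR_k,\ b_i=1.
\end{cases}
\]

\noindent\textbf{Step 3: Selection and testing.} Let $r_k$ be the number of
rejections that Step~3 of SCQ makes from the pseudo scores of classifier $k$.
Choose $k_*$ to maximize $r_k$, breaking ties by a fixed rule or an independent
seed. Apply Step~3 of SCQ to $\bV^{k_*}$.

\begin{theorem}\label{thm:ptams}
Suppose that Assumption~\ref{ass:data} holds and that each $(s_k,w_k)$ satisfies
Assumption~\ref{ass:fit}. Then SCQ with P-TAMS satisfies \eqref{eq:exact}, with
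all quantities computed from $\bV^{k_*}$. In particular, its FDR is at most
$\alpha$.
\end{theorem}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:scores}}

\begin{proof}
The swap leaves $s$, $w$, $\mathbf S$ and the calibration sample unchanged. It
therefore leaves the function $p(\cdot)$ and every weight $w(S_i)$ unchanged,
and only exchanges the two points at which $p(\cdot)$ is evaluated for unit $j$.
So the map that sends $\bZ$ to $\bV$ sends $\bZ^{(j)}$ to $\bV^{(j)}$. Applying
this map to $\bZ^{(j)}\eqd\bZ$ gives \eqref{eq:pairwise}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:swap}}

\begin{proof}
Primes mark quantities computed from $\bV^{(j)}$. Since $\cT'=\cT$ and
$\tilde I_j'=I_j$, the claim is that
\begin{equation}\label{eq:claim}
\frac{I_j(\tau)}{R(\tau)\vee1}=\frac{I_j(\tilde\tau')}{1+R'(\tilde\tau')},
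\qquad\text{where }\tilde\tau'=\max\{t\in\cT:\tilde H'(t)\le\alpha\}.
\end{equation}
If $V_j\ge\tilde V_j$, both sides are zero. Suppose that $V_j<\tilde V_j$. For
every $t\ge V_j$, the swap moves unit $j$ from the count $R(t)$ to the count
$\tilde R(t)$, so
\[
1+R'(t)=R(t)\ge1,\qquad \tilde R'(t)=1+\tilde R(t),
\qquad\text{and hence}\qquad \tilde H'(t)=H(t).
\]
The conditions $H(t)\le\alpha$ and $\tilde H'(t)\le\alpha$ thus select the same
subset of $\cT\cap[V_j,\infty)$. If this subset is empty, then $\tau$ and
$\tilde\tau'$ are both less than $V_j$, and both sides of \eqref{eq:claim} are
zero. Otherwise $\tau$ and $\tilde\tau'$ both equal its largest element, and
both sides equal $1/R(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scq}}

\begin{proof}
By Proposition~\ref{prop:scores}, it is enough to consider scores that satisfy
\eqref{eq:pairwise}. Using \eqref{eq:tau}, Proposition~\ref{prop:swap} and
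\eqref{eq:pairwise} in turn,
\[
\FDR=\sum_{j\in\cH_0}\EE\bigl[\phi_j(\bV)\bigr]
=\sum_{j\in\cH_0}\EE\bigl[\tilde\phi_j(\bV^{(j)})\bigr]
=\sum_{j\in\cH_0}\EE\bigl[\tilde\phi_j(\bV)\bigr].
\]
This is the equality in \eqref{eq:exact}. The inequality follows because
$\sum_{j\in\cH_0}\tilde\phi_j(\bV)\le\tilde H(\tilde\tau)\le\alpha$ by
\eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ptams}}

\begin{proof}
Fix $j\in\cH_0$. Replace $\bZ$ by $\bZ^{(j)}$ and, at the same time, $b_j$ by
$1-b_j$. (If fresh coins are drawn for each classifier, reverse every coin of
unit $j$.) This preserves the law of $(\bZ,\mathbf b)$, by
Assumption~\ref{ass:data} and because the coins are fair and independent of each
other and of $\bZ$.

By Proposition~\ref{prop:scores}, for each $k$ the replacement reverses the
$j$th pair of p-values and the $j$th pair of scores, and fixes all other pairs.
The pairwise minima are unchanged, and so is $\bar\cR_k$. The pseudo scores of
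units $i\ne j$ are then unchanged. So are those of unit $j$: if
$j\in\bar\cR_k$ its pair is sorted, and if $j\notin\bar\cR_k$ the reversed coin
undoes the swap.

Hence every $r_k$ is unchanged, and so is $k_*$. The replacement therefore
sends $\bV^{k_*}$ to $(\bV^{k_*})^{(j)}$. Since it preserves the law,
$\bV^{k_*}$ satisfies \eqref{eq:pairwise}, and Theorem~\ref{thm:scq} applies.
\end{proof}

\end{document}
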